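# Symplectic Integration Can Accelerate Convex Optimization, and It Takes $\sqrt\kappa$ Masses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Acceleration has often been attributed to symplectic integration of a damped mechanical system. Zhang et al. (2021) showed that symplecticity is not needed, and later lower bounds for the heavy-ball method suggest that it is an obstacle. We prove that symplectic acceleration is possible and determine its cost. When the heavy ball drags a suitable chain of masses and springs, symplectic Euler is accelerated on every smooth strongly convex function. It uses one gradient per step and constant parameters, and its rate tends to the best possible first-order rate as the chain grows. Conversely, every accelerated system of this kind needs many masses. With $N$ masses and condition number $\kappa$, the optimal number of steps per digit of accuracy is $\Theta(\sqrt\kappa+\kappa/N)$.

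## 1 Introduction

The heavy-ball method of Polyak (1964),

$$y_{k+1}=y_k+\beta(y_k-y_{k-1})-s\nabla f(y_k),\tag{HB}$$

imitates a particle moving with friction in the potential $f$. We study such methods on the class $\mathcal F_{\mu,L}$ of $\mu$-strongly convex, $L$-smooth functions on $\mathbb R^d$, for arbitrary $d$. We write $x^*$ for the minimizer and assume $\kappa=L/\mu\ge2$. A method is *accelerated* if it converges on the whole class at a rate $1-\Omega(1/\sqrt\kappa)$, as the method of Nesterov (1983) does.

**Symplectic optimization.** Betancourt et al. (2018) proposed to obtain accelerated methods by integrating damped Hamiltonian systems in a way that preserves their geometry. Under uniform friction, the flow multiplies the symplectic form by a constant, and maps with this property are called *conformally symplectic*. Muehlebach and Jordan (2021) and França et al. (2021) used backward error analysis to transfer rates from the flow to such integrators. That analysis needs more regularity than $\mathcal F_{\mu,L}$ provides.

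**Symplecticity is not necessary.** Shi et al. (2019) obtained acceleration from semi-implicit Euler on an ODE with Hessian damping. Zhang et al. (2021) showed that explicit Euler on a reparameterized ODE gives the same algorithms. In fact, these algorithms are not conformally symplectic: Hessian damping makes the contraction of phase-space area depend on the curvature. França et al. (2020) observed this for Nesterov's method.

**Symplecticity as an obstacle.** HB is conformally symplectic, and Goujaud et al. (2025) proved that no tuning accelerates it. Hernanz (2026) sharpened the lower bound on its rate to $1-8/\kappa$. Related obstructions hold in one dimension (Fotopoulos et al., 2026), for predetermined schedules (Ma and Zhang, 2026), and for Strang splittings of Langevin dynamics (Bou-Rabee, 2026). The accelerated Hamiltonian method of Wang et al. (2026) uses velocity resets and averaging, which are not symplectic. To our knowledge, it was open whether a symplectic integrator of *any* damped mechanical system is accelerated on $\mathcal F_{\mu,L}$.

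**Our contribution.** Zhang et al. argue that the behaviour of an integrator depends on the ODE it is applied to. We therefore fix the integrator and optimize over the mechanical system. We find that symplectic Euler can approach the optimal first-order rate, and that it is accelerated for some system with $N$ masses if and only if $N=\Omega(\sqrt\kappa)$.

## 2 Summary of the results

A *system with $N$ masses* consists of a mass matrix $M\succ0$, a symmetric stiffness matrix $K$ with $K\mathbf 1=0$, and a vector $c\in\mathbb R^N$ with $c^\top\mathbf 1=1$. Positions and momenta are $x,p\in\mathbb R^{N\times d}$, with one row per mass. The Hamiltonian is

$$H(x,p)=\tfrac12\langle p,M^{-1}p\rangle+\tfrac12\langle x,Kx\rangle+f(c^\top x),$$

and the motion is $\dot x=\nabla_pH$, $\dot p=-\nabla_xH-\gamma p$. The system is a *chain* if $M$ is diagonal and the potential energy is

$$f(x^1)+\tfrac12\sum_{i<N}k_i\|x^{i+1}-x^i\|^2,\qquad k_i>0 .$$

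Symplectic Euler with step $h>0$ and $\beta=e^{-\gamma h}\in(0,1]$ reads

$$p_{k+1}=\beta p_k-h\big(Kx_k+c\nabla f(y_k)\big),\qquad x_{k+1}=x_k+hM^{-1}p_{k+1},\qquad y_k=c^\top x_k.\tag{SE}$$

Each step costs one gradient and multiplies $dx\wedge dp$ by $\beta$. For $N=1$ it is HB. Runs start *at rest*, with $x_0=\mathbf 1y_0$ and $p_0=0$.

The *rate* of SE is the infimum of those $r$ for which $\|y_k-x^*\|\le Cr^k\|y_0-x^*\|$ holds with one constant $C$ for all $d$, $f\in\mathcal F_{\mu,L}$, $y_0$ and $k$. Let $\rho_N$ be the infimum of the rate over all systems with $N$ masses and all $h,\beta$.

> **Theorem 1 (The cost of symplectic acceleration).** For all $N\ge1$ and $\kappa\ge2$,
> $$\max\Big\{\sqrt\kappa,\ \frac{\kappa}{304N}\Big\}\ \le\ \frac1{1-\rho_N}\ \le\ \sqrt\kappa+\frac\kappa N .$$
> The upper bound is achieved by a chain.

Thus $\lceil\sqrt\kappa\rceil$ masses give the rate $1-1/(2\sqrt\kappa)$, and longer chains approach $1-1/\sqrt\kappa$. With a bounded number of masses, the rate is of the same order as that of gradient descent.

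The upper bound is Theorem 6, and the bound $\kappa/(304N)$ is Theorem 7. The bound $\sqrt\kappa$ is due to Drori and Taylor (2022): for every deterministic first-order method and every $k$, some $f\in\mathcal F_{\mu,L}$ keeps the output after $k$ oracle calls at distance at least $(1-1/\sqrt\kappa)^k\|y_0-x^*\|>0$ from $x^*$.

Section 5 shows that the lower bound persists for nonlinear springs and kinetic energies, and that it fails if a negative mass is allowed.

## 3 Input–output analysis

Put $g_k=\nabla f(y_k)$ and

$$\xi=M^{1/2}x/h,\qquad b=hM^{-1/2}c,\qquad J=(1+\beta)I-h^2M^{-1/2}KM^{-1/2}.$$

Then SE becomes

$$\xi_{k+1}+\beta\xi_{k-1}=J\xi_k-bg_k,\qquad y_k=b^\top\xi_k.\tag{1}$$

The vector $e=M^{1/2}\mathbf 1/h$ satisfies $Je=(1+\beta)e$ and $b^\top e=1$. Hence $\xi_k-ey_0$ solves the same recursion with zero initial data. Writing $\hat y=\sum_{k\ge0}y_kz^{-k}$ for formal series, we get

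$$\hat y=\frac{y_0}{1-z^{-1}}-G\hat g,\qquad G=b^\top(uI-J)^{-1}b,\qquad u=z+\frac\beta z.\tag{2}$$

We call $G$ the *response*, and regard it as a function of either $u$ or $z$. The next lemma is the classical Stieltjes correspondence (Gantmacher and Krein, 2002).

> **Lemma 2 (Responses).** Every response has the form $G=\sum_{i=1}^n\nu_i/(u-t_i)$, with $n\le N$, $\nu_i>0$, distinct real $t_i$, and $t_1=1+\beta$. Conversely, such a function is the response of a chain with $n$ masses whenever $t_1$ is its largest pole.

*Proof.* The first claim follows from the spectral theorem and $b^\top e=1$.

For the second, write $G=b^\top(uI-J)^{-1}b$, where $J$ is the Jacobi matrix of $\sum\nu_i\delta_{t_i}$ and $b$ is a positive multiple of the first basis vector. The matrix $J$ is tridiagonal with positive off-diagonal entries. By Perron–Frobenius, its top eigenvector $e$ is positive. Normalize it so that $b^\top e=1$, and let $D=\operatorname{diag}(e)$. Then $h=1$, $M=D^2$, $K=D((1+\beta)I-J)D$ and $c=Db$ define the chain. ∎

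**Encoding convexity.** We use the variables $a=g-\mu y$ and $v=Ly-g$, so that $a+v=(L-\mu)y$. Equation (2) turns into

$$\hat v=-R\hat a+\frac{L-\mu R}{1-z^{-1}}\,y_0,\qquad R=\frac{1+LG}{1+\mu G}.\tag{3}$$

Since $G$ has a pole at $z=1$, we have $R=\kappa$ there. In these variables, the interpolation theorem of Taylor et al. (2017) takes the following form.

> **Lemma 3 (Interpolation).** A family $(y_k,g_k)$ satisfies $g_k=\nabla f(y_k)$ for some $f\in\mathcal F_{\mu,L}$ if and only if there are numbers $\phi_k$ with
> $$\Delta_{kl}:=\phi_l-\phi_k-\langle a_k,v_l-v_k\rangle\ge0\quad\text{for all }k,l.$$

We also need a convergence test. It is the criterion of Zames and Falb (1968) with the weighted off-by-one multiplier of Lessard et al. (2016). Both lemmas are proved in Appendix A.

> **Lemma 4 (Convergence test).** Let $y_k$ obey the first equation of (2), where $G$ is a real rational function of $z$ that vanishes at infinity and has a pole at $z=1$. Let $0<\rho<1$, and suppose that $F=(1-\rho^2/z)R$ is analytic with positive real part on $|z|>\rho$. Then, for all $f\in\mathcal F_{\mu,L}$ and $r\in(\rho,1)$,
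> $$\|y_k-x^*\|\le\frac{144\,r^k}{(r-\rho)^3(1-r)^2}\,\|y_0-x^*\|.$$

## 4 Discretization and acceleration

### 4.1 Equivalence between Hessian damping and a chain

The semi-implicit scheme of Zhang et al. can be written as

$$y_{k+1}=y_k+\beta_0(y_k-y_{k-1})-(\eta_1+\eta_2)g_k+\beta_0\eta_1g_{k-1},\tag{4}$$

where $\eta_1$ measures the Hessian damping. We start it with $y_{-1}=y_0$ and $g_{-1}=0$. Nesterov's method and quasi-hyperbolic momentum are special cases.

A medium that carries waves away acts as friction (Lamb, 1900; Ford et al., 1965), and a large lossless system can imitate a dissipative one for a finite time (Sandberg et al., 2011). For (4) the imitation is exact.

> **Proposition 5 (Equivalence).** Let $\eta_1>0$, $\eta_2\ge0$ and $0\le\beta_0<1$. For every $N$ there is a chain with $N$ masses on which frictionless SE ($\beta=1$) produces the same $y_0,\dots,y_{2N-1}$ as (4), for every $f$.

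*Proof.* Scheme (4) obeys the first equation of (2) with

$$G=\frac{\eta_1}{z-1}+\frac{\eta_2}{z+\beta_0/z-1-\beta_0}.$$

This has negative imaginary part when $|z|>1$ and $\operatorname{Im}z>0$. As a function of $u=z+1/z$, it is therefore $\int d\nu(t)/(u-t)$ for a positive measure $\nu$ on $[-2,2]$. The support of $\nu$ is infinite, because $G$ is not invariant under $z\mapsto1/z$.

The $N$-point Gauss–Radau rule with a node at $2$ has positive weights and matches the moments of $\nu$ up to degree $2N-2$. Its response thus agrees with $G$ through order $z^{-(2N-1)}$. Lemma 2 gives the chain. ∎

### 4.2 Symplectic Euler is accelerated

Proposition 5 gives no convergence rate, since the waves eventually return. We now design the chain so that weak uniform friction makes the echo harmless.

> **Theorem 6 (Convergence of SE).** Let $\rho\in(0,1)$ satisfy
> $$\kappa(1-\rho)^2\le1-\rho^N.\tag{5}$$
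> There is a chain with $N$ masses on which SE with $\beta=\rho^3$ satisfies the bound of Lemma 4. In particular, its rate is at most $\rho$. Condition (5) holds for $1/(1-\rho)=\sqrt\kappa+\kappa/N$.

*Proof sketch.* With $w=\rho/z$, we construct a chain for which

$$F=(1-\rho^N)\,\frac{1+w}{1-w}+\rho^N\big(1-\Theta(w)\big),\qquad|\Theta(w)|<1\ \text{ for }|w|<1.\tag{6}$$

Both terms have positive real part, so Lemma 4 applies. Appendix B gives the construction. ∎

The function $(1+w)/(1-w)$ is the $F$ of the triple momentum method (Van Scoy et al., 2018), and $\Theta$ describes the echo. Taking $r=(1+\rho)/2$ makes the prefactor in Lemma 4 polynomial in $\kappa$. Relative accuracy $\varepsilon$ is therefore reached in $O\big((\sqrt\kappa+\kappa/N)\log(\kappa/\varepsilon)\big)$ steps.

### 4.3 Fewer masses are not enough

> **Theorem 7 (Lower bound).** Fix any system with $N$ masses, any $h$ and any $\beta$. If $r\in(0,1)$ and $(1-r)\kappa>304N$, then there are $d$, $f\in\mathcal F_{\mu,L}$ and a run started at rest with
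> $$\limsup_{k\to\infty}\|y_k-x^*\|^{1/k}\ge r .$$

*Proof sketch.* As the curvature moves from $\mu$ to $L$, the modes of the system sweep out at most $N$ bands, of total logarithmic length $\log\kappa$. Friction protects only the edges of each band. If $N$ is small, many frequencies lie deep inside the bands. We superpose decaying spirals at these frequencies and show that one convex function sustains them all. Appendix C gives the details. ∎

For one mass, Goujaud et al. and Hernanz use a single planar cycle or spiral at a root of unity. Narrow bands can avoid the roots of unity of low order, so we average over many frequencies. Related multi-frequency arguments appear in absolute stability theory (Megretski, 1995; Kharitenko and Scherer, 2024).

## 5 Role of the kinetic energy

**Nonlinear systems.** One might hope to do better with anharmonic springs, or with the relativistic kinetic energy of França et al. (2020). The obstruction is already present arbitrarily close to the minimizer.

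> **Corollary 8.** In every dimension, replace $M^{-1}p$ and $Kx$ in SE by $\nabla T(p)=M^{-1}p+o(\|p\|)$ and $\nabla V(x)=Kx+o(\|x\|)$. Suppose that for each $f\in\mathcal F_{\mu,L}$ with $x^*=0$ there is $C$ such that $\|(x_k,p_k)\|\le C\rho^k\|(x_0,p_0)\|$ for all $k$ and all sufficiently small initial states. Then $(1-\rho)\kappa\le304N$.

**Negative mass.** In contrast, positivity of the kinetic energy is essential.

> **Proposition 9.** If $M$ is only required to be symmetric and invertible, some system with $N=2$ has rate at most $1-1/(3\sqrt\kappa)$ under SE with $\beta=1/16$.

Both statements are proved in Appendix D.

## 6 Conclusion

Symplectic integration of an ordinary mechanical system can come arbitrarily close to the optimal first-order rate. It does so by spending order $\sqrt\kappa$ masses on the effect that Nesterov's method obtains from one gradient correction.

Our lower bound concerns SE with constant parameters and one gradient per step. We do not treat multistage integrators or time-dependent systems. The constant $304$ is not optimized, and for $N=1$ the constant of Hernanz (2026) is better.

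# Appendix: Proofs

## A Proofs for Section 3

**Proof of Lemma 3.** Given $f$, the function $\tilde f=f-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth, so

$$\tilde f(y_l)\ge\tilde f(y_k)+\langle a_k,y_l-y_k\rangle+\frac{\|a_l-a_k\|^2}{2(L-\mu)}.$$

This is $\Delta_{kl}\ge0$ for $\phi_k=(L-\mu)\tilde f(y_k)-\frac12\|a_k\|^2$.

Conversely, suppose all $\Delta_{kl}\ge0$. Then $\Phi(v)=\sup_k[\phi_k+\langle a_k,v-v_k\rangle]$ is closed, proper and convex, with $a_k\in\partial\Phi(v_k)$. Its Moreau envelope $\Phi_1$ is convex and $1$-smooth, and $\nabla\Phi_1(v_k+a_k)=a_k$. Take

$$f(y)=\frac\mu2\|y\|^2+\frac{\Phi_1((L-\mu)y)}{L-\mu}.\qquad∎$$

**Proof of Lemma 4.** Translate so that $x^*=0$ and $f(0)=0$. Give the minimizer the index $-1$, so that $a_{-1}=v_{-1}=0$ and $\phi_{-1}=0$. Lemma 3 gives $\phi_k\ge0$. The inequality $(1-\rho^2)\Delta_{k,-1}+\rho^2\Delta_{k,k-1}\ge0$ reads

$$\langle a_k,v_k-\rho^2v_{k-1}\rangle\ge\phi_k-\rho^2\phi_{k-1}.$$

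Since $r>\rho$, summing gives

$$\sum_{k=0}^nr^{-2k}\langle a_k,v_k-\rho^2v_{k-1}\rangle\ge0\quad\text{for all }n.\tag{7}$$

Write $\|a\|_r^2=\sum_{k\ge0}r^{-2k}\|a_k\|^2$ and $\delta=(r-\rho)/(r+\rho)$. As $F(\infty)=1$, the Herglotz representation gives $\operatorname{Re}F\ge\delta$ and $|F|\le1/\delta$ on $|z|=r$. By (3),

$$(1-\rho^2/z)\hat v=\hat\chi-F\hat a,\qquad\hat\chi=\frac{L(1-\rho^2/z)-\mu F}{1-z^{-1}}\,y_0 .$$

The numerator vanishes at $z=1$, so $\hat\chi$ is analytic on $|z|>\rho$. By Parseval's identity on $|z|=r$,

$$\|\chi\|_r\le\frac{3L\|y_0\|}{\delta(1-r)}.$$

Let $a^{(n)}$ be the sequence $a$ truncated after index $n$. The coefficients of $F\hat a$ up to index $n$ depend only on $a^{(n)}$. Hence (7) and Parseval's identity give

$$\delta\|a^{(n)}\|_r^2\le\|a^{(n)}\|_r\|\chi\|_r .$$

Letting $n\to\infty$ yields $\|a\|_r\le\|\chi\|_r/\delta$. Since $|1-\rho^2/z|\ge1-r$ on $|z|=r$, we also get $\|v\|_r\le2\|\chi\|_r/(\delta^2(1-r))$. Therefore

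$$(L-\mu)\|y\|_r\le\|a\|_r+\|v\|_r\le\frac{9L\|y_0\|}{\delta^3(1-r)^2}.$$

We conclude using $L\le2(L-\mu)$ and $\delta\ge(r-\rho)/2$. ∎

## B Proof for Theorem 6

Set $\beta=\rho^3$, $w=\rho/z$ and $\alpha_n=\rho^n$.

**Step 1: a Schur recursion.** Let $P_0=1$, $Q_0=w$, and

$$\begin{aligned}P_n&=(1-\alpha_n^2w)P_{n-1}-\alpha_n(1-w)Q_{n-1},\\ Q_n&=w\big[\alpha_n(1-w)P_{n-1}+(w-\alpha_n^2)Q_{n-1}\big].\end{aligned}\tag{8}$$

This is the map $(P,Q)\mapsto(P-\alpha Q,\ w(Q-\alpha P))$, applied first with $\alpha=\alpha_n$ and then with $\alpha=-\alpha_n$. Because

$$|P-\alpha Q|^2-|Q-\alpha P|^2=(1-\alpha^2)(|P|^2-|Q|^2),$$

induction gives $|Q_n|<|P_n|$ for $|w|<1$. So $\Theta=Q_{N-1}/P_{N-1}$ is analytic with $|\Theta|<1$ in the unit disc.

**Step 2: the same polynomials come from a Jacobi matrix.** Eliminating $Q_{n-1}$ from (8) gives

$$\alpha_n(1-w)Q_n=w^2(1-\alpha_n^2)^2P_{n-1}-w(w-\alpha_n^2)P_n .$$

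This also holds for $n=0$, with $P_{-1}=0$. Insert it into the formula for $P_{n+1}$ and use $\alpha_{n+1}=\rho\alpha_n$. For $D_n=z^nP_n$ we obtain

$$D_{n+1}=\big(u-(1+\rho)\rho^{2n+2}\big)D_n-\rho^3(1-\rho^{2n})^2D_{n-1}.$$

These are rescaled polynomials of Al-Salam and Chihara (1976). The recurrence identifies $D_n$ as the $n$th leading minor of $uI-W$, where $W$ is the symmetric tridiagonal $N\times N$ matrix with

$$W_{nn}=(1+\rho)\rho^{2n},\qquad W_{n,n+1}=\rho^{3/2}(1-\rho^{2n}).$$

At $w=1$ we have $u=u_0:=\rho+\rho^2$, and (8) gives $D_n=\rho^n\prod_{j=1}^n(1-\alpha_j^2)>0$. By Sylvester's criterion, $W\prec u_0I$.

A Jacobi matrix has simple eigenvalues, and its eigenvectors have nonzero last entries. The Schur complement formula therefore gives

$$\frac{D_N}{D_{N-1}}=u-W_{NN}-\sum_{i<N}\frac{\tau_i}{u-s_i},\qquad\tau_i>0,$$

with distinct $s_i<u_0$.

**Step 3: the chain.** Define

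$$R(u)=\frac{D_N/D_{N-1}+\rho(1-\alpha_N)^2}{u-u_0}.$$

By Step 2, $R(\infty)=1$, and $R$ has $N$ simple real poles, all with positive residues. The largest pole is $u_0$, and $u_0<1+\beta$.

Since $u-u_0=z(1-w)(1-\rho w)$, equation (8) yields

$$F=(1-\rho w)R=\frac{P_N/P_{N-1}+(1-\alpha_N)^2w}{1-w}=\frac{1+(1-2\alpha_N)w}{1-w}-\alpha_N\Theta .$$

This is (6). Evaluating at $z=1$, where $w=\rho$, and using (5), we get

$$R(1+\beta)\ge\frac{1-\rho^N}{(1-\rho)^2}\ge\kappa .$$

Increasing $L$ only enlarges $\mathcal F_{\mu,L}$, so we may assume $L=\mu R(1+\beta)$.

Now put $G=(R-1)/(L-\mu R)$, which vanishes at infinity and satisfies $R=(1+LG)/(1+\mu G)$. On the real line, $R$ is strictly decreasing away from its poles. So $R=\kappa$ has one solution between each pair of consecutive poles, and one more at $1+\beta$. These $N$ points are the poles of $G$, and the residues are $(\kappa-1)/(-\mu R')>0$. By Lemma 2, $G$ is the response of a chain with $N$ masses. Lemma 4 gives the convergence bound.

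**Step 4: the explicit rate.** Let $\epsilon=1-\rho=(\sqrt\kappa+\kappa/N)^{-1}$. Then

$$\kappa\epsilon/N+\kappa\epsilon^2\le\kappa\epsilon/N+\sqrt\kappa\,\epsilon=1 .$$

Hence $\kappa\epsilon^2\le N\epsilon/(1+N\epsilon)\le1-(1-\epsilon)^N$, which is (5). ∎

## C Proof for Theorem 7

We may assume that every run on a scalar quadratic $\frac\lambda2y^2$ with $\lambda\in[\mu,L]$ has $\limsup|y_k|^{1/k}<r$. Otherwise there is nothing to prove. Set $\epsilon=1/(12\pi)$.

**Step 1: bands.** By Lemma 2, $G$ is strictly decreasing on the real line away from its poles. Hence

$$S=\{t\in\mathbb R:\ -1/\mu\le G(t)\le-1/L\}$$

is a union of at most $N$ disjoint intervals $[l_i,m_i]$, one to the left of each pole. The $l_i$ are the zeros of $R$ and the $m_i$ are its poles, so

$$R(u)=\prod_i\frac{u-l_i}{u-m_i}=\exp\int_S\frac{dt}{u-t}.\tag{9}$$

On the quadratic with curvature $\lambda$, equation (2) gives $\hat y=y_0/[(1-z^{-1})(1+\lambda G)]$. By our assumption, all its poles lie in $|z|<r$. So for each $t\in S$, both roots of $z^2-tz+\beta$ lie in $|z|<r$. Put

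$$A=r+\beta/r,\qquad B=r-\beta/r .$$

It follows that $B>0$ and $S\subset(-A,A)$. Moreover,

$$1+\beta-A=(1-r)(1-\beta/r)\ge(1-r)B .$$

Evaluating (9) at $u=1+\beta$ gives

$$\log\kappa=\int_S\frac{dt}{1+\beta-t}.\tag{10}$$

**Step 2: many frequencies lie deep inside the bands.** Let $S'$ be the set of points at distance at least $2B/\epsilon$ from $\mathbb R\setminus S$. Then $|S\setminus S'|\le4NB/\epsilon$, and so

$$\int_{S\setminus S'}\frac{dt}{1+\beta-t}\le\log\Big(1+\frac{48\pi N}{1-r}\Big)<\log\frac{152N}{1-r}<\log\frac\kappa2 .$$

Let $E=\{\omega\in(0,\pi):A\cos\omega\in S'\}$. From (10) and $1+\beta\ge A$,

$$\int_E\cot\frac\omega2\,d\omega=\int_{S'}\frac{dt}{A-t}>\log2=\int_0^\pi6\epsilon\,\omega\cot\frac\omega2\,d\omega .$$

The weight $\cot(\omega/2)$ is nonnegative and decreasing. Comparing the two sides on its superlevel sets, we find $\Omega\in(0,\pi]$ such that $E_\Omega=E\cap(0,\Omega)$ satisfies

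$$|E_\Omega|>3\epsilon\Omega^2.\tag{11}$$

For $z=re^{i\omega}$ we have $u=A\cos\omega+iB\sin\omega$. By (9), $-R=|R|e^{i\psi(\omega)}$, where

$$\psi(\omega)=\int_{\mathbb R\setminus S}\frac{\operatorname{Im}u}{|u-t|^2}\,dt .$$

For $\omega\in E$, the definition of $S'$ gives $0\le\psi(\omega)\le\epsilon\sin\omega\le\epsilon\omega$.

**Step 3: a convex function that sustains a spiral.** For $n\in\mathbb Z$, let $\sigma(n)$ be the average of $\cos(n\omega+\psi(\omega))$ over $E_\Omega$. Then $\sigma(0)\ge\cos(\epsilon\Omega)>1/2$. We claim that

$$\sigma(n)\le\sigma(0)\quad\text{for all }n.\tag{12}$$

Write $|\cdot|_{\mathbb T}$ for the distance to $2\pi\mathbb Z$.

If $0<|n|\Omega\le\pi$, then $|n\omega+\psi|_{\mathbb T}\ge\omega-\psi\ge\psi$ on $E_\Omega$, and (12) follows pointwise.

If $|n|\Omega>\pi$, the set of $\omega\in(0,\Omega)$ with $|n\omega|_{\mathbb T}<3\epsilon\Omega$ has measure at most

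$$\Big\lceil\frac{|n|\Omega}\pi\Big\rceil\frac{3\epsilon\Omega}{|n|}<2\epsilon\Omega^2 .$$

By (11), at least a third of $E_\Omega$ lies outside this set, and there $|n\omega+\psi|_{\mathbb T}\ge2\epsilon\Omega$. Since $\epsilon\Omega\le1/12$,

$$1-\sigma(n)\ge\tfrac13(1-\cos2\epsilon\Omega)\ge1-\cos\epsilon\Omega\ge1-\sigma(0).$$

This proves (12).

Choose $n_0$ with $r^{n_0}\le1/8$. By Carathéodory's theorem, there are $\omega_1,\dots,\omega_m\in E_\Omega$ and probability weights $\theta_j$ that reproduce the averages $\sigma(n)$ for $|n|\le n_0$. From now on, $\sigma$ denotes this finite average.

Put $z_j=re^{i\omega_j}$ and $u_j=z_j+\beta/z_j$. In $\mathbb C^m=\mathbb R^{2m}$, define

$$(a_k)_j=\sqrt{\frac{\theta_j}{|R(u_j)|}}\;z_j^k,\qquad(v_k)_j=-R(u_j)(a_k)_j,\qquad\phi_k=\frac{\sigma(0)}2r^{2k}.$$

Add an index $\infty$ for the minimizer, with $a_\infty=v_\infty=0$ and $\phi_\infty=0$. Since $\langle a_k,v_l\rangle=r^{k+l}\sigma(l-k)$, for $k\ne l$ we have

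$$\Delta_{kl}=\frac{\sigma(0)}2\big(r^{2k}+r^{2l}\big)-r^{k+l}\sigma(l-k)\ \ge\ \frac{(1-r)^2}8\,r^{2\min(k,l)}.\tag{13}$$

For $|l-k|\le n_0$, this follows from (12), which gives $\Delta_{kl}\ge\frac14(r^k-r^l)^2$. For larger gaps, it follows from $|\sigma|\le1$ and the choice of $n_0$. The same lower bound holds for $\Delta_{k\infty}=\Delta_{\infty k}=\phi_k$.

By Lemma 3, the points $y_k=(a_k+v_k)/(L-\mu)$ and $g_k=\mu y_k+a_k$ are interpolated by a function in $\mathcal F_{\mu,L}$ with minimizer $0$. They satisfy $(y_k)_j=-G(u_j)(g_k)_j$. Hence the states with $j$th column $-(u_jI-J)^{-1}b\,(g_k)_j$ form an orbit of (1), whose norm is a positive constant times $r^k$.

**Step 4: starting from rest.** Start the system at rest at $0$ and drive it with $g'_k=\mu y'_k+a_k$. Expand $R=\sum_{i\ge0}R_iz^{-i}$. Its poles lie in $|z|<r$, so $\sum_i|R_i|r^{-i}<\infty$. By (3),

$$v'_k=-\sum_{i\le k}R_ia_{k-i}=v_k+o(r^k).$$

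Let $\Delta'_{kl}$ be formed from $(a_k,v'_k,\phi_k)$. These numbers are bounded. By (13), there is $k_0$ such that $\Delta'_{kl}\ge0$ whenever $\min(k,l)\ge k_0$. Also, $\|a_k+v_k\|^2\ge4\langle a_k,v_k\rangle\ge2r^{2k}$, so $\liminf r^{-k}\|y'_k\|>0$.

To handle the first $k_0$ indices, we add one coordinate. Let $y''_k$ be the run on $\frac\lambda2y^2$ with $y''_0=1$. The coefficient of $z^{-1}$ in $G$ is $\sum\nu_i>0$, so $y''_k$ is a polynomial of degree exactly $k$ in $\lambda$. We can therefore choose $\lambda\in(\mu,L)$ for which the $y''_k$ are distinct and nonzero. They tend to $y''_\infty=0$ by our initial assumption. With $\phi''_k=\frac12(\lambda-\mu)(L-\lambda)(y''_k)^2$, we get

$$\Delta''_{kl}=\tfrac12(\lambda-\mu)(L-\lambda)(y''_k-y''_l)^2 .$$

This is bounded away from zero over all pairs $k\ne l$ with $\min(k,l)<k_0$.

Finally, consider the points $(y''_k,\tau y'_k)\in\mathbb R^{2m+1}$ with gradients $(\lambda y''_k,\tau g'_k)$. By linearity they obey (2). Their interpolation quantities are $\Delta''_{kl}+\tau^2\Delta'_{kl}$, which are all nonnegative for small $\tau>0$. Lemma 3 gives $f\in\mathcal F_{\mu,L}$ with minimizer $0$ on which these points are the run of SE from rest. This run decays no faster than $r^k$. ∎

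## D Proofs for Section 5

**Proof of Corollary 8.** Suppose not, and choose $r\in(\rho,1)$ with $(1-r)\kappa>304N$. For fixed $f$ and $k$, the $k$th iterates of the modified and original schemes from a common state $\zeta$ differ by $o(\|\zeta\|)$, because $\nabla f$ is Lipschitz.

On quadratics the original scheme is linear, so it inherits the bound $C\rho^k$. Steps 1–3 of Appendix C therefore apply. They give a function $f$ and an orbit of the original scheme whose norm is proportional to $r^k$. Starting the modified scheme further and further along this orbit, we obtain $r^k\le C\rho^k$ for every $k$. This is impossible. ∎

**Proof of Proposition 9.** Let $\rho=1-1/(3\sqrt\kappa)\ge2/3$ and $\beta=1/16$. Define

$$R=\frac{(u-1/2)^2}{(u-\rho-\beta/\rho)(u-\rho^2-\beta/\rho^2)},\qquad\text{so that}\qquad F=\frac{\big(1-\frac1{4z}\big)^4}{\big(1-\frac\rho z\big)\big(1-\frac\beta{\rho z}\big)\big(1-\frac\beta{\rho^2z}\big)}.$$

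Let $|z|>\rho$ and $\operatorname{Im}z\ge0$. For $0\le t\le\rho$, the angle $\arg(1-t/z)$ is nondecreasing in $t$ and lies in $[0,\arcsin(t/|z|)]$. Since $\beta/\rho^2<1/4$ and $4\arcsin(3/8)<\pi/2$, we get $|\arg F|<\pi/2$. The lower half-plane follows by conjugation.

Next,

$$R(1+\beta)\ge\frac{(3/4)^4}{2(1-\rho)^2}\ge\kappa,$$

so we may increase $L$ to $\mu R(1+\beta)$. Both poles of $R$ lie in $(1/2,1+\beta)$, which gives $R'(1+\beta)<0$. Hence $G=(R-1)/(L-\mu R)$, which has degree two in $u$, has two simple real poles:

$$G=\frac{\nu_1}{u-1-\beta}+\frac{\nu_2}{u-t_2},\qquad\nu_1\nu_2\ne0 .$$

This is the response of SE with $h=1$ and

$$M=\operatorname{diag}\Big(\frac1{\nu_1},\frac1{\nu_2}\Big),\qquad K=\operatorname{diag}\Big(0,\frac{1+\beta-t_2}{\nu_2}\Big),\qquad c=(1,1)^\top,$$

started from $x_0=(y_0,0)$ and $p_0=0$. In the coordinates $(x^1+x^2,\,x^1)$, the system has the normalization of Section 2. Lemma 4 shows that its rate is at most $\rho$. ∎
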